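\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\norm}[1]{\|#1\|}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title{A Speed Limit for Momentum in\\ Online Signal Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Kaczmarz method recovers a signal $x^\ast\in\mathbb{R}^n$ from a stream of random linear measurements, but it is slow when the measurements are coherent. Jarman, Yaniv and Needell observed that heavy ball momentum helps on such data. We ask how much \emph{any} form of momentum can help a typical run. For a class of sources that includes all centered Gaussians, we prove an almost sure limit on the speed of every method that combines Kaczmarz steps with predetermined weights. When the measurements cluster around a line and are isotropic across it, heavy ball with momentum parameter $1/2$ attains this limit as the coherence tends to one, in every dimension. Its gain over the plain method is explicit and smaller than $4/3$. In the plane, the plain method is exactly optimal for every centered Gaussian source, and any positive momentum parameter is strictly slower. By contrast, the gain is unbounded on the uniform sources of the original experiments, although these have the same expected projection matrices as Gaussian sources.
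\end{abstract}

\section{Introduction}

\subsection{The Online Kaczmarz Method}

Suppose that an unknown signal $x^\ast\in\mathbb{R}^n$, $n\ge2$, is observed through measurements $y_t=\ip{\varphi_t}{x^\ast}$, where $\varphi_1,\varphi_2,\dots$ are independent samples from a source distribution $\mathcal D$. The online Kaczmarz method (OK) projects its estimate onto the solution set of each equation as the equation arrives. Write
\[
u_t=\varphi_t/\norm{\varphi_t},\qquad P_t=u_tu_t^\top,\qquad W=\E P_t .
\]
The error $e_t=x_t-x^\ast$ then obeys $e_{t+1}=(I-P_t)e_t$, and each step multiplies its mean square by at most $1-\sigma_{\min}(W)$ \cite{SV}. Chen and Powell \cite{CP} bounded the almost sure rate by a logarithmic potential of the source.

The mean squared coherence of the source is $\E\ip{u_1}{u_2}^2=\tr W^2$. It is close to one when the measurements cluster around a line, and then OK is slow. For centered Gaussian sources, OK is the coordinate-free Kaczmarz method of Bou-Rabee, Eberle and Oberd\"orster \cite{BEO}. They showed that occasional steps across the dominant direction can make it much faster than the condition number of the covariance suggests.

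\subsection{Momentum and Its Limits}

Jarman, Yaniv and Needell \cite{JYN}, building on \cite{LR}, proposed the online heavy ball Kaczmarz method OHBK($\beta$). Its errors satisfy $e_1=e_0$ and
\begin{equation}\label{eq:ohbk}
e_{t+1}=(I-P_t)e_t+\beta(e_t-e_{t-1}).
\end{equation}
They proved linear convergence in mean square for small $\beta$. In experiments on coherent vectors with independent $U[\varepsilon,1]$ entries, they found that momentum gives a clear speedup. They left open how the best $\beta$ depends on the dimension and the coherence, and suggested trying other accelerated methods.

Heavy ball is known to accelerate with large minibatches \cite{BCW}. With one sample per step, Kidambi et al.\ \cite{KNJK} gave a regression problem on which it gains at most a constant factor over stochastic gradient descent. For unnormalized Gaussian regression, Morwani et al.\ \cite{MMNK} recently gave lower bounds for heavy ball under arbitrary spectra, and for accelerated stochastic gradient descent under power law spectra. These lower bounds concern particular recursions and second moments, and they hold up to constant factors. A second moment can be dominated by rare runs, so a lower bound on it need not constrain the median errors reported in \cite{JYN}.

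In this work we ask for the best \emph{almost sure} speed on a coherent source over \emph{all} momentum methods with predetermined coefficients. We give an upper bound for every centered Gaussian source, the exact answer in the plane, and the sharp answer for spiked sources in the coherent limit. The obstruction is not a lack of information, since $n$ Gaussian measurements determine $x^\ast$.

Our proofs treat a method as a controller and bound its expected logarithmic progress in one step. This reduction is the one that Ranade and Sahai \cite{RS} use for the control capacity of scalar systems. The main new ingredients are two one-step inequalities, Lemmas~\ref{lem:step} and~\ref{lem:plane}, both proved by locating the roots of a quadratic.

\section{Methods \& Sources}

We call any instance of Algorithm~\ref{alg} a \emph{linear scheme}. Its weights are arbitrary real numbers. They may be tuned to $\mathcal D$, but they are fixed before the measurements are seen. Memory is not restricted.

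\begin{algorithm}
\caption{Linear Kaczmarz Scheme}\label{alg}
\begin{algorithmic}[1]
\State Input: initial iterate $x_0$, weights $\alpha_{t,j}$ and $\gamma_{t,j}$
\For{$t=1,2,\dots$}
\State Query $\tilde x_t=x_0-\sum_{j<t}\alpha_{t,j}d_j$
\State Compute $d_t=\frac{\ip{\varphi_t}{\tilde x_t}-y_t}{\norm{\varphi_t}^2}\varphi_t$
\State Report $x_{t+1}=x_0-\sum_{j\le t}\gamma_{t,j}d_j$
\EndFor
\end{algorithmic}
\end{algorithm}

OHBK($\beta$) is the case $\gamma_{t,j}=\alpha_{t+1,j}=1+\beta+\dots+\beta^{t-j}$. The class also contains all schedules of relaxation and momentum, Nesterov acceleration \cite{LW}, geometrically smoothed momentum \cite{ALM}, minibatching and iterate averaging.

Let $\mathcal F_j$ be generated by $\varphi_1,\dots,\varphi_j$. Since $d_j=P_j(\tilde x_j-x^\ast)$, every linear scheme satisfies $e_{t+1}=M_te_0$, where
\begin{equation}\label{eq:M}
M_t=I-\sum_{j\le t}P_jY_{t,j}
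\end{equation}
and each matrix $Y_{t,j}$ is $\mathcal F_{j-1}$-measurable. The \emph{speed} of the scheme is
\[
R=-\limsup_{t\to\infty}\tfrac1t\log\norm{M_t}.
\]
We write $R(\beta)$ for the speed of OHBK($\beta$), so that OK has speed $R(0)$. The unit vectors $e$ with $\norm{M_te}<t^{-2}\norm{M_t}$ have measure $O(t^{-2})$. By the Borel--Cantelli lemma, $R$ is therefore also the decay exponent of the error from almost every $x_0$.

We call a source \emph{unimodal along} a unit vector $v$ if
\[
\varphi=\xi v+\varphi^\perp,\qquad 0\ne\varphi^\perp\in v^\perp,\qquad \E\norm{\varphi}<\infty,
\]
where $\xi$ is independent of $\varphi^\perp$ and has a bounded even density that is nonincreasing on $[0,\infty)$. A nondegenerate centered Gaussian is unimodal along each eigenvector of its covariance.

Such a source is \emph{spiked} if $\varphi^\perp=\tau h$, where $\tau>0$ and the law of $h$ is orthogonally invariant on $v^\perp$. With $\Pi=I-vv^\top$, we then have
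\begin{equation}\label{eq:W}
W=(1-\delta)vv^\top+\tfrac{\delta}{n-1}\Pi,\qquad \delta=\E\norm{\Pi u}^2 .
\end{equation}
The \emph{coherent limit} is $\tau\to0$ with $n$ and the laws of $\xi$ and $h$ fixed. In this limit $\delta\to0$ and $\tr W^2\to1$. Gaussian vectors with equally and positively correlated standard entries are the basic example.

\section{Theoretical Results}

All statements about speeds hold almost surely, and each $o(1)$ is bounded by a deterministic quantity tending to zero. We write $\Pi_V$ for the orthogonal projection onto a subspace $V$.

\begin{theorem}[Speed Limit]\label{thm:limit}
Let $\mathcal D$ be unimodal along $v$ and let $1\le k\le n-1$. Every linear scheme satisfies
\[
R\le \frac1k\,\sup_{V\subseteq v^\perp,\ \dim V=k}\ \E\log\frac1{1-\norm{\Pi_Vu}^2}.
\]
The same bound holds for $-\liminf_t\frac1t\log\norm{M_t}$.
\end{theorem}

For Gaussian sources the bound can be expressed through $W$, or compared directly with the speed of OK.

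\begin{corollary}\label{cor:gauss}
Let $\mathcal D=N(0,\Sigma)$, where $\Sigma$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_n>0$. Every linear scheme satisfies
\[
R\le\frac{2}{n-1}\log\frac1{\sigma_{\max}(W)}
\quad\text{and}\quad
R\le\frac{2\lambda_2}{\lambda_n}R(0).
\]
\end{corollary}

The factor $2\lambda_2/\lambda_n$ does not involve $\lambda_1$, the eigenvalue that creates the coherence. If $\lambda_2=\lambda_n$, no linear scheme is more than twice as fast as OK, whatever the dimension and the coherence.

We next show that Theorem~\ref{thm:limit} is sharp and that heavy ball attains it. Let $\theta\in[0,\pi]$ be the angle between a fixed unit vector and a uniformly random one in $\mathbb{R}^{n-1}$. With the principal square root, put
\[
r_\beta(\theta)=\re\sqrt{1-\frac{e^{-i\theta}\cos\theta}{1-\beta}},\qquad
F_n(\beta)=2-2\,\E\, r_\beta(\theta).
\]

\begin{theorem}[Optimality of OHBK($1/2$)]\label{thm:half}
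For a spiked source in the coherent limit, the following hold.
\begin{enumerate}
\item[(a)] For each fixed $\beta\in[0,1)$, $R(\beta)=(F_n(\beta)+o(1))\,\delta$.
\item[(b)] Uniformly over all linear schemes, including those that depend on $\tau$, $R\le(F_n(1/2)+o(1))\,\delta$.
\item[(c)] $F_2$ is identically $2$. For $n\ge3$, $F_n$ is strictly increasing on $[0,1/2]$ and strictly decreasing on $[1/2,1)$. The optimal gain
\[
\frac{F_n(1/2)}{F_n(0)}=\frac{1-\E\sin\theta}{1-\E\sqrt{\sin\theta\,(1+\sin\theta)/2}}
\]
is less than $4/3$ and tends to $4/3$ as $n\to\infty$.
\end{enumerate}
\end{theorem}

For example, the optimal gain for $n=3$ is $(2-4/\pi)/(2-\sqrt2)\approx1.24$. For $n=2$ there is no gain to leading order. For Gaussian sources in the plane we can solve the problem exactly.

\begin{theorem}[Optimality of OK in the Plane]\label{thm:plane}
Let $\mathcal D$ be a nondegenerate centered Gaussian on $\mathbb{R}^2$. Every linear scheme satisfies
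\[
R\le R(0)=-\log\tr W^2 .
\]
Moreover, $R(\beta)<R(0)$ for every $\beta\in(0,1)$.
\end{theorem}

The sources tested in \cite{JYN} are not centered, and they behave differently. On them the familiar effective step size $1/(1-\beta)$ of momentum \cite{LO} translates fully into speed.

\begin{proposition}\label{prop:unif}
Let $\varphi$ have independent $U[\varepsilon,1]$ entries, and fix $n$ and $\beta\in[0,1)$. As $\varepsilon\to1$,
\[
R(\beta)\ge\Big(\frac1{1-\beta}-o(1)\Big)R(0).
\]
For $\varepsilon$ near $1$, some spiked Gaussian source has the same $W$.
\end{proposition}

Thus two sources with the same $W$, and so the same coherence, can permit an arbitrarily large gain in one case and less than $4/3$ in the other. Informally, a coherent centered Gaussian source makes its progress through rare measurements at a large angle to the common direction, and lengthening those steps soon overshoots. The uniform source makes its progress through many tiny steps, all of which can be lengthened.

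\section{Proof of Main Results}

We begin with two standard facts that turn one-step estimates into almost sure ones.

\begin{lemma}\label{lem:lln}
(a) For each $t$, let $D_{t,1},\dots,D_{t,t}$ be martingale differences, with $\sup_{t,j}\E D_{t,j}^4<\infty$. Then $\frac1t\sum_jD_{t,j}\to0$ almost surely.

(b) Let $\xi$ be real, with a bounded density and $\E\log^4(1+|\xi|)<\infty$. The fourth central moment of $\log|Q(\xi)|$ is bounded uniformly over nonzero complex polynomials $Q$ of degree at most two.
\end{lemma}

\begin{proof}
(a) Burkholder's inequality gives $\E(\sum_jD_{t,j})^4=O(t^2)$. Apply Markov's inequality and the Borel--Cantelli lemma.

(b) It suffices to treat a factor $\xi-\zeta$. We have
\[
\Big|\log\frac{|\xi-\zeta|}{1+|\zeta|}\Big|\le\log(1+|\xi|)+\log\Big(1+\frac1{|\xi-\re\zeta|}\Big),
\]
and the fourth moment of the right side is bounded in $\zeta$.
\end{proof}

The next lemma is the source of the speed limit.

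\begin{lemma}\label{lem:step}
Let $c$ have finite mean and a bounded even density that is nonincreasing on $[0,\infty)$. For real $a,b,\theta$, define
\begin{align*}
\zeta^2&=1-be^{-i\theta}-\tfrac{a^2}4e^{-2i\theta},\\
\mu(a,b,\theta)&=(\re\zeta)^2-\tfrac{a^2}4\sin^2\theta .
\end{align*}
Then $\mu$ is continuous, $\mu\ge\sin^2\theta$, and
\[
\E\log\Big|e^{i\theta}-\frac{ac+b}{1+c^2}\Big|\ge\E\log\frac{c^2+\mu}{c^2+1}.
\]
\end{lemma}

\begin{proof}
Continuity follows from $2(\re\zeta)^2=|\zeta^2|+\re\zeta^2$. Write $\zeta=x+iy$. Computing the imaginary part of $e^{i\theta}\zeta^2$ in two ways gives
\[
(1+\tfrac{a^2}4)\sin\theta=(x^2-y^2)\sin\theta+2xy\cos\theta .
\]
Multiplying by $\sin\theta$, we obtain
\[
(1+\tfrac{a^2}4)\sin^2\theta=x^2-(x\cos\theta-y\sin\theta)^2\le x^2,
\]
which says that $\mu\ge\sin^2\theta$.

The modulus in the statement equals $|c-c_+||c-c_-|/(1+c^2)$, where $c_\pm=\frac a2e^{-i\theta}\pm i\zeta$. The imaginary parts of these roots are $y_\pm=\pm x-\frac a2\sin\theta$, so $|y_+y_-|=\mu$. Among intervals of a given length, the centered one has the largest probability under the law of $c$. Hence $|c-\re c_\pm|$ stochastically dominates $|c|$, and
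\[
\E\log|c-c_\pm|\ge\tfrac12\E\log(c^2+y_\pm^2).
\]
Finally, $(c^2+y_+^2)(c^2+y_-^2)\ge(c^2+\mu)^2$ by Cauchy--Schwarz.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:limit}}

For a measurement $\varphi$, put $w=\varphi^\perp/\norm{\varphi^\perp}$ and $c=\xi/\norm{\varphi^\perp}$. Then
\begin{equation}\label{eq:PiP}
\Pi P=\frac{w(cv+w)^\top}{1+c^2}.
\end{equation}
We write $\E_\xi$ for expectation over the current $\xi$ alone, with $\varphi^\perp$ and the past held fixed. Under $\E_\xi$, Lemma~\ref{lem:step} applies to $c$.

Let $Z_0$ be an $n\times k$ matrix with orthonormal columns in $v^\perp$. Fix $t$ and define
\[
Z_j=Z_{j-1}-\Pi P_jY_{t,j}Z_0,\qquad 1\le j\le t .
\]
By \eqref{eq:M}, $Z_t=\Pi M_tZ_0$. Thus $\vol Z_t\le\norm{M_t}^k$, where $\vol Z=\sqrt{\det Z^\top Z}$.

Consider one step from $Z=Z_{j-1}$ to $Z'=Z_j$, and assume that the column space $V$ of $Z$ has dimension $k$. By \eqref{eq:PiP}, $Z'=Z-wg^\top$, where each entry of $g\in\mathbb{R}^k$ has the form $(ac+b)/(1+c^2)$ with $a,b$ not depending on $\xi$. Multiplying $Z$ and $Z'$ on the right by an invertible matrix that depends only on $Z$ and $w$ preserves both this form and the ratio of volumes. We may therefore assume that $Z^\top Z=I$ and $Z^\top w=(\cos\theta,0,\dots,0)^\top$, where $\cos^2\theta=\norm{\Pi_Vw}^2$. With $p=Z^\top w-g$,
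\[
Z'^\top Z'=\operatorname{diag}(\sin^2\theta,1,\dots,1)+pp^\top .
\]
The determinant of this matrix is
\[
\sin^2\theta\,\Big(1+\sum_{i\ge2}p_i^2\Big)+p_1^2\ge|e^{i\theta}-g_1|^2 .
\]
So $\log\vol Z_j-\log\vol Z_{j-1}\ge X_j:=\log|e^{i\theta}-g_1|$. Since $X_j$ is almost surely finite, the rank remains $k$. By Lemma~\ref{lem:step},
\[
\E_\xi X_j\ge\ell_j:=\E_\xi\log\frac{c^2+\sin^2\theta}{c^2+1}
=\E_\xi\log(1-\norm{\Pi_Vu}^2).
\]
It follows that
\begin{equation}\label{eq:mart}
X_j\ge D_j+\E[\ell_j\mid\mathcal F_{j-1}],
\end{equation}
where $D_j=(X_j-\E_\xi X_j)+(\ell_j-\E[\ell_j\mid\mathcal F_{j-1}])$ is a martingale difference.

The fourth moments of $D_j$ are bounded uniformly in $t$ and $j$. For the first summand this is Lemma~\ref{lem:lln}(b), as $e^{i\theta}-g_1$ is a ratio of quadratics in $\xi$. For the second, note that $\E_\xi\log(\xi^2/\norm{\varphi}^2)\le\ell_j\le0$, and $\log(|\xi|/\norm\varphi)$ has moments of all orders. Summing \eqref{eq:mart} and applying Lemma~\ref{lem:lln}(a) gives
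\[
\liminf_{t\to\infty}\tfrac kt\log\norm{M_t}\ge\inf_V\E\log(1-\norm{\Pi_Vu}^2),
\]
as required.\hfill$\square$

\subsection{Proof of Corollary~\ref{cor:gauss}}

Let $v_1,\dots,v_n$ be orthonormal eigenvectors of $\Sigma$. For a unit vector $p$, put
\[
L(p)=-\E\log(1-\ip up^2)=\E\log\frac{\norm\varphi^2}{\norm{\Pi_{p^\perp}\varphi}^2}.
\]
Frullani's integral and the Laplace transform of a squared Gaussian give
\begin{equation}\label{eq:frul}
L(v_j)=\int_0^\infty\frac{\sqrt{1+x\lambda_j}-1}{\prod_i\sqrt{1+x\lambda_i}}\,\frac{dx}x .
\end{equation}

We prove the second bound first. By interlacing, the $i$th eigenvalue of the compression of $\Sigma$ to $p^\perp$ lies in $[\lambda_{i+1},\lambda_i]$. If $p\perp v_1$, the first of them equals $\lambda_1$. Therefore $L(p)\ge L(v_n)$ for all $p$, and $L(p)\le L(v_2)$ for $p\perp v_1$. Theorem~\ref{thm:limit} with $k=1$ gives $R\le L(v_2)$. For OK, the increments of $\log\norm{e_t}$ have uniformly bounded fourth moments and conditional means at most $-L(v_n)/2$. Hence $R(0)\ge L(v_n)/2$ by Lemma~\ref{lem:lln}(a), as in \cite{CP}. The map $\lambda\mapsto\sqrt{1+x\lambda}-1$ is concave and vanishes at $0$, so \eqref{eq:frul} gives $L(v_2)\le(\lambda_2/\lambda_n)L(v_n)$. The second bound follows.

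By sign symmetry, $W$ is diagonal in the basis $(v_j)$. Choose $j$ with $\E\ip u{v_j}^2=\sigma_{\max}(W)$, scale so that $\lambda_j=1$, and let $G(x)=\prod_{i\ne j}(1+x\lambda_i)^{-1/2}$. Then
\begin{align*}
L(v_j)&=\int_0^\infty\frac{1-G(x)}{x\sqrt{1+x}}\,dx,\\
\sigma_{\max}(W)&=\frac12\int_0^\infty\frac{G(x)}{(1+x)^{3/2}}\,dx .
\end{align*}
If $G$ is replaced by $G_0(x)=(1+\tau^2x)^{-1/2}$, the right sides become $\E\log(1+\tau^2T^2)=2\log(1+\tau)$ and $\E(1+\tau^2T^2)^{-1}=1/(1+\tau)$, where $T$ is standard Cauchy. Choose $\tau$ with $1/(1+\tau)=\sigma_{\max}(W)$. Then $H=(G-G_0)(1+x)^{-3/2}$ has integral zero.

The function $G^{-2}-G_0^{-2}$ is convex on $[0,\infty)$ and vanishes at $0$. So either $H\equiv0$, or $H$ changes sign once, from positive to negative. Since $(1+x)/x$ is decreasing, $\int_0^\infty H(x)\frac{1+x}x\,dx\ge0$. This says that $L(v_j)\le2\log(1+\tau)$. Theorem~\ref{thm:limit} with $v=v_j$ and $k=n-1$ now gives the first bound.\hfill$\square$

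\subsection{Proof of Theorem~\ref{thm:half}}

Here $w$ is uniform on the unit sphere of $v^\perp$ and independent of $c$. Take the density $p$ of $\xi$ to be continuous at $0$, and let $A=\tau p(0)\E\norm h$. The density of $c$ at $x$ is $\E[\tau\norm h\,p(\tau\norm hx)]$. After division by $A$, it is at most $1$ and tends to $1$ pointwise. In particular $\delta=\E(1+c^2)^{-1}\sim\pi A$, and for every fixed $K\in L^1(\mathbb{R})$,
\begin{equation}\label{eq:flat}
\E K(c)=\Big(\frac1\pi\int_{\mathbb{R}}K(x)\,dx+o(1)\Big)\delta .
\end{equation}
We also use the classical integral
\begin{equation}\label{eq:int}
\frac1\pi\int_{\mathbb{R}}\log\frac{|x^2+\zeta^2|}{x^2+1}\,dx=2|\re\zeta|-2,\qquad\zeta\in\mathbb{C}.
\end{equation}
From now on $\eta=1/(1-\beta)$.

\emph{Parts (b) and (c).} We have
\[
2r_\beta^2=1-\eta\cos^2\theta+\sqrt{\sin^2\theta+(\eta-1)^2\cos^2\theta}.
\]
Thus $r_{1/2}=\sin\theta$ and $r_0^2=\sin\theta\,(1+\sin\theta)/2$. By \eqref{eq:flat} and \eqref{eq:int}, the bound of Theorem~\ref{thm:limit} for $k=1$ is
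\[
-\E\log\frac{c^2+\sin^2\theta}{c^2+1}=(2-2\,\E\sin\theta+o(1))\,\delta ,
\]
which proves (b).

If $n=2$, then $\sin\theta=0$ and $r_\beta=0$. If $0<\sin\theta<1$, the derivative of $r_\beta^2$ in $\eta$ has the sign of
\[
\eta-1-\sqrt{\sin^2\theta+(\eta-1)^2\cos^2\theta},
\]
which is the sign of $\eta-2$. This gives the monotonicity. The inequality of arithmetic and geometric means gives $r_0\le(1+3\sin\theta)/4$. Hence $1-r_{1/2}\le\frac43(1-r_0)$, strictly unless $\sin\theta=1$. Finally, $1-r_{1/2}$ and $1-r_0$ equal $\frac12\cos^2\theta$ and $\frac38\cos^2\theta$ up to $O(\cos^4\theta)$, and $\E\cos^4\theta=o(\E\cos^2\theta)$ as $n\to\infty$. This proves (c).

\emph{Slow and fast variables.} To prove (a), we use the usual auxiliary sequence for heavy ball (see \cite{GFJ}) on $v^\perp$. Write $e_t=a_tv+z_t+m_t$, where
\[
z_t=\eta\Pi(e_t-\beta e_{t-1}),\qquad m_t=-\eta\beta\Pi(e_t-e_{t-1}).
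\]
Then \eqref{eq:ohbk} becomes
\begin{align*}
z_{t+1}&=z_t-\eta\Pi P_te_t,\\
m_{t+1}&=\beta m_t+\eta\beta\Pi P_te_t,\\
a_{t+1}&=\beta(a_t-a_{t-1})-\ip v{(P_t-vv^\top)e_t}.
\end{align*}
Let $f_t=(a_t,a_{t-1},m_t)$. When $P_t=vv^\top$, the vector $f_t$ evolves by a fixed linear map of spectral radius $\sqrt\beta<1$. We measure $f_t$ in a Euclidean norm in which this map has norm at most some $q\in(0,1)$.

Put $N^2=\norm z^2+\norm f^2$ and $s=\norm{\Pi u}^2=\norm{P-vv^\top}^2$. Primes denote values after one step, and $C,C'$ denote positive constants depending only on $\beta$ and $n$. Since $\Pi P=\Pi(P-vv^\top)$ and $\norm e\le CN$, we have $\norm{z'-z}\le C\sqrt s\,N$ and $\norm{f'}\le q\norm f+C\sqrt s\,N$. Consequently
\begin{equation}\label{eq:fast}
\begin{aligned}
\norm{z'}^2&\le\norm z^2+C\sqrt s\,N^2,\\
\norm{f'}^2&\le q\norm f^2+CsN^2 .
\end{aligned}
\end{equation}
These bounds hold for any source. For a spiked source, $s=1/(1+c^2)$. If we scale the state so that $\norm z=1$ and set $\cos\theta=\ip wz$, then \eqref{eq:PiP} gives
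\begin{equation}\label{eq:slow}
\norm{z'}=\Big|e^{i\theta}-\frac{\eta ac+\eta\cos\theta+\eta\ip wm}{1+c^2}\Big| .
\end{equation}

\emph{Lower bound on $R(\beta)$.} Fix $\nu\in(0,1)$ and let $\Psi=\norm z^2+\nu\norm f^2$. If $\Psi$ vanishes, so do all later errors. Otherwise we bound $\frac12\log(\Psi'/\Psi)$ above by a variable $U$, in two cases.

If $\norm f>\nu\norm z$, then by \eqref{eq:fast} we may take
\[
U=-(1-q)\nu^3/4+C\sqrt s/\nu .
\]
As $\E\sqrt s\le\sqrt\delta$, its mean is below $-(1-q)\nu^3/8$ for small $\tau$.

If $\norm f\le\nu\norm z$, scale so that $\norm z=1$. By \eqref{eq:fast} we may take
\[
U=\frac12\log\Big(1+\frac{\norm{z'}^2-1+C\nu s}{1+\nu\norm f^2}\Big).
\]
By \eqref{eq:slow} and the identity $c^2s^2=s(1-s)$, the average of $\norm{z'}^2$ over $c$ and $-c$ is $|e^{i\theta}-\eta s\cos\theta|^2+O(\nu s)$. This average is also $1+O(s)$, so removing the denominator costs only $O(\nu s)$. By concavity of the logarithm, the conditional mean of $U$ is at most $\E K_\nu(c)$, where
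\[
K_\nu(c)=\tfrac12\E_\theta\log\big(|e^{i\theta}-\eta s\cos\theta|^2+C'\nu s\big).
\]
For fixed $\nu$ we have $K_\nu=O(s)$, so \eqref{eq:flat} applies. By monotone convergence and \eqref{eq:int} with $\zeta^2=1-\eta e^{-i\theta}\cos\theta$,
\[
\frac1\pi\int_{\mathbb{R}}K_\nu(x)\,dx\to-F_n(\beta)\quad\text{as }\nu\to0 .
\]

In both cases $|U|$ is bounded by a constant depending on $\nu$; in the second case this uses $\norm{z'}\ge1-C\sqrt s$. Since $\E K_\nu(c)=O(\delta)$, for small $\tau$ the conditional mean of $U$ is at most $\E K_\nu(c)$ in both cases. Applying Lemma~\ref{lem:lln}(a) with each vector of a basis as $e_0$ gives $R(\beta)\ge-\E K_\nu(c)$. Letting $\tau\to0$ and then $\nu\to0$, we get $R(\beta)\ge(F_n(\beta)-o(1))\delta$.

\emph{Upper bound on $R(\beta)$.} Take a nonzero $e_0\in v^\perp$ and let $X_t=\log(\norm{z_{t+1}}/\norm{z_t})$. In view of \eqref{eq:slow}, the argument for \eqref{eq:mart} applies and gives
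\begin{equation}\label{eq:rough}
\liminf_{t\to\infty}\tfrac1t\log\norm{z_t}\ge-O(\delta).
\end{equation}
On the other hand, with $\chi_t=\norm{f_t}^2/N_t^2$, \eqref{eq:fast} implies
\[
\log(N_{t+1}^2/N_t^2)\le-(1-q)\chi_t+C\sqrt{s_t}.
\]
Summing, and using $N_t\ge\norm{z_t}$ and \eqref{eq:rough}, we find
\begin{equation}\label{eq:freq}
\limsup_{t\to\infty}\frac1t\sum_{j\le t}\chi_j=O(\sqrt\delta).
\end{equation}

Fix $\nu>0$, and note that $\mu(0,\eta\cos\theta,\theta)=r_\beta(\theta)^2$. By uniform continuity of $\mu$ on compact sets, there is $\chi_\ast>0$, independent of $\tau$, with the following property: whenever $\chi_t\le\chi_\ast$, the value of $\mu$ associated with \eqref{eq:slow} is at least $(r_\beta(\theta)^2-\nu)_+$. At these times we may use this quantity in place of $\sin^2\theta$ in $\ell_t$. It is bounded, so the fourth moments in \eqref{eq:mart} remain bounded. By \eqref{eq:flat} and \eqref{eq:int}, the conditional mean of $\ell_t$ then equals
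\[
\Big(2\,\E\sqrt{(r_\beta^2-\nu)_+}-2+o(1)\Big)\delta .
\]
By \eqref{eq:freq}, the remaining times have upper density $O(\sqrt\delta/\chi_\ast)$, and at those times the conditional mean of the original $\ell_t$ is $O(\delta)$. Lemma~\ref{lem:lln}(a) therefore gives
\[
\liminf_{t\to\infty}\tfrac1t\log\norm{z_t}\ge\Big(2\,\E\sqrt{(r_\beta^2-\nu)_+}-2-o(1)\Big)\delta .
\]
Since $\norm{z_t}\le\eta(\norm{e_t}+\norm{e_{t-1}})$ and $\nu$ is arbitrary, $R(\beta)\le(F_n(\beta)+o(1))\delta$.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:plane}}

We may take $\Sigma=\operatorname{diag}(1,\tau^2)$ with $0<\tau\le1$. Identify $\mathbb{R}^2$ with $\mathbb{C}$, and put $\omega=u^2$ and $\rho=(1-\tau)/(1+\tau)$. Then $\omega=(1+i\tau T)/(1-i\tau T)$ with $T$ standard Cauchy. So the law of $\omega$ is harmonic measure on the unit circle seen from $\rho$. Also $Pp=(p+\omega\bar p)/2$ for $p\in\mathbb{C}$. Since $\E\omega=\rho$, the eigenvalues of $W$ are $(1\pm\rho)/2$, and $\tr W^2=(1+\rho^2)/2$. We measure errors in the norm $|z|_\rho=|z-\rho\bar z|$.

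\begin{lemma}\label{lem:plane}
For all $z,p\in\mathbb{C}$ with $z\ne0$,
\[
\E\log|z-Pp|_\rho\ge\log|z|_\rho+\log\frac{1+\rho^2}2,
\]
with equality if and only if $p=z$.
\end{lemma}

\begin{proof}
Let $m=z-p/2$. Then $|z-Pp|_\rho=|Q(\omega)|$, where
\[
Q(\omega)=-\tfrac12\bar p\,\omega^2+(m-\rho\bar m)\,\omega+\tfrac12\rho p .
\]
If $\rho=0$, Jensen's formula gives $\E\log|Q|=\log\max(|m|,|p|/2)$. The claim then follows from $z=m+p/2$. If $p=0$, the inequality is clearly strict.

Now assume that $\rho>0$ and $p\neq0$. Direct substitution gives
\[
|Q(\rho)|=\rho|z|_\rho,\qquad |Q(-\rho)|=\rho|p-z|_\rho .
\]
Let $\omega_1,\omega_2$ be the roots of $Q$, with moduli $r_1\le r_2$. The extreme coefficients show that $r_1r_2=\rho$. The Poisson--Jensen formula gives
\[
\E\log|Q(\omega)|=\log\frac{\rho|z|_\rho}B,\qquad
B=\prod_{r_j<1}\Big|\frac{\omega_j-\rho}{1-\rho\omega_j}\Big| .
\]
We must show that $B\le2\rho/(1+\rho^2)$. The $j$th factor is at most $(r_j+\rho)/(1+\rho r_j)$, with equality only if $\omega_j=-r_j$.

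If $r_2\ge1$, there is one factor and $r_1\le\rho$. The bound follows, with equality exactly when $\omega_1=-\rho$.

If $r_2<1$, then $S=r_1+r_2<1+\rho$, because $(1-r_1)(1-r_2)>0$. Hence
\[
B\le\frac{\rho(1+\rho+S)}{1+\rho^3+\rho S}<\frac{2\rho}{1+\rho^2}.
\]
Indeed, the middle expression is strictly increasing in $S$, since $1+\rho^3-\rho(1+\rho)=(1+\rho)(1-\rho)^2>0$, and it equals the right side at $S=1+\rho$.

Equality therefore holds exactly when $Q(-\rho)=0$, that is, when $p=z$.
\end{proof}

As $Q(\omega)$ is a ratio of quadratics in $T$, Lemma~\ref{lem:lln}(b) bounds the fourth central moment of $\log|Q(\omega)|$ uniformly. Apply Lemmas~\ref{lem:plane} and~\ref{lem:lln}(a) to the partial sums of $M_te_0$ in \eqref{eq:M}. This gives $R\le-\log\tr W^2$ for every linear scheme. For OK we have $p=z$ at each step, so equality holds.

Now let $\beta\in(0,1)$ and $e_0\ne0$. The sequence $z_t=\eta(e_t-\beta e_{t-1})$ obeys $z_{t+1}=z_t-P_tp_t$ with $p_t=\eta e_t$. Since $|e_{t+1}|\le2|e_t|+|e_{t-1}|$, the inequality $|e_t|\le3|e_{t-1}|$ holds for at least one of any two consecutive times. At such a time,
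\[
|p_t-z_t|=\eta\beta|e_{t-1}|\ge\beta|z_t|/4 .
\]
After a M\"obius change of variable, $\exp\E\log|Q(\omega)|$ is a Mahler measure. It is thus continuous, positive and homogeneous on nonzero coefficient vectors, and for $|z|=1$ it tends to infinity with $|p|$. By compactness, the gap in Lemma~\ref{lem:plane} is at least some $\kappa>0$ whenever $|p-z|\ge\beta|z|/4$. Lemma~\ref{lem:lln}(a) now gives $R(\beta)\le R(0)-\kappa/2$.\hfill$\square$

\subsection{Proof of Proposition~\ref{prop:unif}}

Let $v=n^{-1/2}(1,\dots,1)^\top$. By permutation symmetry, $W$ has the form \eqref{eq:W}. Moreover $s\le s_0$ surely, where $s_0\to0$ as $\varepsilon\to1$, and so $\delta=\E s\to0$. For the source $N(0,vv^\top+\tau^2\Pi)$, the value of $\delta$ is positive, continuous in $\tau$, and tends to $0$ with $\tau$. This proves the claim about $W$.

Put $\lambda=\delta/(n-1)$, and use the slow and fast variables of \eqref{eq:fast}. We have $\E\ip z{Pe}=\lambda\ip z{z+m}$ and
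\[
\norm{\Pi Pe}^2=s\ip ue^2\le Cs(\norm f^2+s_0\norm z^2).
\]
Let $\Psi=\norm z^2+\sqrt\delta\norm f^2$. Combining these facts with \eqref{eq:fast} and $2\delta\norm z\norm f\le\delta^{5/4}\norm z^2+\delta^{3/4}\norm f^2$, we obtain, conditionally on the past,
\begin{align*}
\E\Psi'&\le\big(1-2\eta\lambda+C\delta(s_0+\delta^{1/4})\big)\norm z^2\\
&\qquad+(q+C\delta^{1/4})\sqrt\delta\,\norm f^2\\
&\le\big(1-(2\eta-o(1))\lambda\big)\Psi .
\end{align*}
Markov's inequality and the Borel--Cantelli lemma give $R(\beta)\ge(\eta-o(1))\lambda$.

For OK, the map $I-P_j$ sends $u_{j-1}^\perp$ to $u_j^\perp$ and multiplies volume by $|\ip{u_{j-1}}{u_j}|$. Hence $\norm{M_t}^{n-1}\ge\prod_{j=2}^t|\ip{u_{j-1}}{u_j}|$. Since $\ip{u_1}{u_2}\to1$ uniformly, the law of large numbers gives
\begin{align*}
R(0)&\le-\frac{\E\log\ip{u_1}{u_2}^2}{2(n-1)}\\
&=(1+o(1))\frac{1-\tr W^2}{2(n-1)}=(1+o(1))\lambda .
\end{align*}
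Comparing the two bounds completes the proof.\hfill$\square$

\section{Conclusion and Future Directions}

Coherence alone does not determine what momentum can do for the online Kaczmarz method. On the uniform sources of \cite{JYN} the gain is unbounded. On coherent spiked sources with the same matrix $W$, no linear scheme gains as much as $4/3$ in the limit, and OHBK($1/2$) is asymptotically as fast as any of them. On centered Gaussian sources in the plane, no linear scheme gains at all.

Several questions remain. Theorem~\ref{thm:half} is a limit at fixed $n$, and we do not know whether the factor $2$ in Corollary~\ref{cor:gauss} can be lowered to $4/3$ at every level of coherence. We have not determined the optimal speed for a general covariance when $n\ge3$. Finally, our bounds do not cover weights that depend on the measurements, as in ADAM or the two-subspace method of Needell and Ward \cite{NW}. They show that some such dependence, or a preconditioner, is needed for a large speedup on coherent spiked data.

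\end{document}
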